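# UNIVERSAL CONSISTENCY OF CONDITIONAL QUANTILE ESTIMATES AT THE ROOT OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

> Mukerjee (1992) estimated a quantile of the response distribution at the root of a regression function from the last $k_n=o(n)$ responses of a Robbins–Monro process, assuming that the distribution is Lipschitz in the control. We ask whether, as in Stone's theorem, measurability is enough for consistency at almost every root. For responses with bounded densities, steps $c/n$ and nondecreasing $k_n$, the estimator is strongly consistent in this universal sense if and only if $\liminf k_n/n>0$. For steps $cn^{-\gamma}$ with $\gamma<1$, the condition is $\liminf k_n/(n^\gamma\log n)>0$. Both criteria hold in every dimension. For discrete responses, no choice of $k_n\to\infty$ is universally consistent, even in probability.

*AMS subject classifications.* Primary 62G20; secondary 62L20, 60F15, 42B25.

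*Key words and phrases.* Conditional quantile, Robbins–Monro process, universal consistency, occupation time, Marcinkiewicz integral.

## 1. Introduction

A system whose control is set at $x\in\mathbb R^d$ returns a response in $\mathbb R^d$ with distribution function (d.f.) $F(\cdot|x)$, Borel in $x$, and mean $m(x)$. To bring the mean response to a prescribed level $m(\theta)$, the Robbins–Monro (RM) (1951) process starts from an arbitrary $X_1$ and sets

$$X_{n+1}=X_n-c_n\big(Y_n-m(\theta)\big),\qquad c_n=cn^{-\gamma},\quad c>0,\quad 0<\gamma\le1. \tag{1}$$

Here $Y_n$ has d.f. $F(\cdot|X_n)$ given the past. The level is known, but the root $\theta$ is not. For a window length $1\le k_n\le n$, put $I_n=\{n-k_n+1,\dots,n\}$, and let $\hat F_n$ be the empirical d.f. of $\{Y_i:i\in I_n\}$. Fix $0<p<1$. When $d=1$, the $p$-quantile $\xi$ of $F(\cdot|\theta)$ is estimated by

$$\hat\xi_n=\inf\{t:\hat F_n(t)\ge p\}.$$

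When $d>1$, quantiles will refer to the first coordinate.

Up to the rounding of a rank, this is the estimator of Mukerjee (1992). He obtained a Bahadur representation for it when $d=\gamma=1$, $k_n=o(n)$ and $F(y|x)$ is Lipschitz in $x$. It is modeled on nearest neighbor estimators, which under independent sampling need no regularity in $x$ at all. They are universally consistent if $k_n\to\infty$ and $k_n/n\to0$ [Stone (1977)], and Devroye (1982) found the exact conditions for their strong consistency at almost every point. It is natural to ask whether this property survives when the design is generated by (1):

*For which windows is $\hat\xi_n$ strongly consistent for almost every $\theta$, however irregularly $F(\cdot|x)$ depends on $x$?*

A null set of roots must be excluded, since changing $F(\cdot|x)$ at one point need not change the law of the data. The critical window length turns out to be

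$$b_n=n\quad\text{if }\gamma=1,\qquad b_n=n^\gamma\log n\quad\text{if }\gamma<1. \tag{2}$$

For responses with bounded densities and nondecreasing $k_n$, the answer is exactly $\liminf k_n/b_n>0$ (Theorems 1 and 2). Thus, for the classical steps $c/n$, the condition $k_n=o(n)$ imposed by both Stone and Mukerjee rules out strong universal consistency, whereas the quantile of all the responses has it. For discrete responses every window fails (Theorem 3).

The reason short windows fail is easily seen when $d=\gamma=1$. The last $k$ design points fill an interval of length about $\sqrt k/n$ at distance about $1/\sqrt n$ from $\theta$. If $k=o(n)$, this is a tangential approach, as in Littlewood's (1927) counterexample to tangential Fatou theorems. The positive result has to overcome two difficulties.

1. Even the covariance of the noise is only measurable, so the usual local limit theorems do not apply to $X_n$. We bound occupation times by Krylov's (1980) method of convex test functions. Related estimates for discrete time appear in Arroyo, Blanc and Parviainen (2023).
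2. When $\gamma=1$, the process needs a time of order $n$ to forget its position, and Lebesgue's differentiation theorem supplies no rate that would make error probabilities summable. For centered random walks, Dolgopyat, Lenci and Nándori (2021) show that convergence of the spatial averages of a function gives the weak law along the walk, but not the strong law. We use a blocking argument like theirs, and obtain the missing summability at almost every root from the Marcinkiewicz integral.

We know of no earlier result for RM designs that dispenses with continuity in $x$. Mokkadem and Pelletier (2007), who estimate a companion parameter along a stochastic approximation, assume smoothness. Kulkarni, Posner and Sandilya (2002) allow arbitrary designs but require a continuous regression function. Hanneke (2021) treats measurable functions and general designs, but his condition for learnability fails for any sequence that converges to a point without visiting it.

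## 2. Main results and proofs

We use two conditions on the model and one on the root.

C1. $F(\cdot|x)$ has a density $f(\cdot|x)$, and $\sup_y f(y|x)$ is bounded on bounded sets of $x$.

C2. For some $q>2/\gamma$, $\int|y|^qF(dy|x)$ is bounded on bounded sets of $x$.

C3. $m$ is differentiable at $\theta$. The real parts of the eigenvalues of $m'(\theta)$ are positive, and exceed $1/(2c)$ if $\gamma=1$.

For $d=\gamma=1$, C2 and C3 correspond to Mukerjee's moment and gain conditions.

**THEOREM 1.** *Assume C1 and C2. For Lebesgue almost every $\theta$ satisfying C3, there is, on an extension of the probability space, an i.i.d. sequence $\{Z_i\}$ with d.f. $F(\cdot|\theta)$ such that*

$$\max_{1\le k\le n}\frac{\#\{n-k<i\le n:\ Y_i\ne Z_i\}}{k+b_n}\to0\quad\text{a.s. on }\{X_n\to\theta\}. \tag{3}$$

*If $\liminf k_n/b_n>0$, then a.s. on the same event $\sup_t|\hat F_n(t)-F(t|\theta)|\to0$, and $\hat\xi_n\to\xi$ whenever the $p$-quantile is unique.*

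The event $\{X_n\to\theta\}$ has probability one under standard global conditions. For example, let $d=1$ and $\gamma>1/2$, let $m$ be strictly increasing, and let $\int y^2F(dy|x)=O(1+x^2)$ [Robbins and Siegmund (1971)]. Such an $m$ is automatically differentiable almost everywhere, so in this case no smoothness is assumed at all.

For the converse we use simple models with $d=1$. They extend to any dimension by adjoining independent coordinates. Let $G_0,G_1$ be d.f.'s with bounded support, mean 0, variance 1 and unique $p$-quantiles $\xi^0<\xi^1$. Suitable two-point laws will do, smoothed if densities are wanted. For a Borel function $g:\mathbb R\to\{0,1\}$, put

$$F(t|x)=G_{g(x)}(t-x/c). \tag{4}$$

The regression is linear, the variance is constant, and C3 holds at every $\theta$.

**THEOREM 2.** *Let $G_0,G_1$ have bounded densities, and let $k_n$ be nondecreasing with $\liminf k_n/b_n=0$. There is a $g$ such that in model (4), for every $\theta$, almost surely $X_n\to\theta$ and*

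$$\liminf_n\hat\xi_n\le\theta/c+\xi^0<\theta/c+\xi^1\le\limsup_n\hat\xi_n .$$

Write $e_i=Y_i-m(X_i)$, and let $P_i$ and $E_i$ denote conditioning on $X_1,\dots,X_i$. The open ball with center $x$ and radius $r$ is $B(x,r)$. The letter $C$ denotes constants that may change from line to line. Hoeffding's (1963) inequality is used in its martingale form. The martingale limit theorems we use are in Hall and Heyde (1980).

In Lemmas 1 and 2 we assume C1–C3 and translate so that $\theta=0$ and $m(0)=0$. By C3 and Lyapunov's theorem there are an inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$, and numbers $a,r_*>0$, with $2ac>1$ if $\gamma=1$, such that

$$\langle x,m(x)\rangle\ge a\|x\|^2\quad\text{and}\quad|m(x)|\le C|x|\qquad\text{for }|x|\le r_*. \tag{5}$$

There is also $\kappa\in(0,1)$ such that, for every unit vector $v$,

$$P_i(v\cdot e_i\ge6\kappa)\ge\kappa\qquad\text{when }|X_i|\le r_*. \tag{6}$$

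Indeed, C1 and C2 give $P_i(|v\cdot e_i|\le t)\le CD^{-2}+CD^{d-1}t$ for all $D,t>0$. This is at most $1/2$ for suitable $D$ and $t$. Since $e_i$ is centered, $E_i(v\cdot e_i)^+\ge t/4$, and (6) follows by the Cauchy–Schwarz inequality.

The first lemma limits the time spent far from the root.

**LEMMA 1.** *Up to a null set, $\{X_n\to0\}$ is covered by countably many events $H$ with the following property. There are $C_H,\lambda_H>0$ such that for all large $n$, all $k\ge1$ and all $t>0$,*

$$P\Big(H\cap\Big\{\sum_{i=n+1}^{n+k}|X_i|^2>t\Big\}\Big)\le C_H\exp(C_Hkc_n-\lambda_Ht).$$

PROOF. Choose $\beta$ with $1/(q\gamma)<\beta<1/2$, so that $\sum c_i^{\beta q}<\infty$. By C2 and the Borel–Cantelli lemma, $\{X_n\to0\}$ is a.s. covered by the increasing events

$$\Omega_s=\{|X_i|\le r_*\text{ and }|e_i|\le c_i^{-\beta}\text{ for all }i\ge s\}.$$

Fix a large $s$ and an integer $D\ge\max(1,r_*c_s^{-\beta})$. For $i\ge s$, let $H_i$ be the event that $|X_l|\le\min(r_*,Dc_l^\beta)$ for $s\le l\le i$ and $|e_l|\le c_l^{-\beta}$ for $s\le l<i$. Put $H=\bigcap_iH_i$ and $\Phi_i=\|X_i\|^2/c_i$.

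Since $c_i/c_{i+1}\le1+\gamma/i$, (5) gives a constant $a_1>0$ such that on $H_i$

$$\Phi_{i+1}\le(1-3a_1c_i)\Phi_i+\Delta_i,\qquad 
\Delta_i=\frac{c_i}{c_{i+1}}\Big(c_i\|e_i\|^2-2\langle X_i-c_im(X_i),e_i\rangle\Big).$$

Let $\Delta_i'=\Delta_iI(|e_i|\le c_i^{-\beta})$. The truncation changes the conditional mean of $e_i$ by at most $Cc_i^{\beta(q-1)}\le Cc_i^{1/2}$. Hence on $H_i$

$$|\Delta_i'|\le CD,\qquad E_i\Delta_i'\le Cc_i(1+\Phi_i^{1/2}),\qquad E_i\Delta_i'^2\le Cc_i(1+\Phi_i),$$

with $C$ independent of $D$. Take $\lambda=\lambda_0/D$, where $\lambda_0$ is a small constant. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain on $H_i$

$$E_i\big[e^{\lambda\Phi_{i+1}};\ |e_i|\le c_i^{-\beta}\big]\le\exp\{\lambda(1-2a_1c_i)\Phi_i+C\lambda c_i\}. \tag{7}$$

By Jensen's inequality, $u_i=E[e^{\lambda\Phi_i};H_i]$ satisfies $u_{i+1}\le u_i^{1-2a_1c_i}e^{C\lambda c_i}$. Therefore $u_i\le C_s$, uniformly in $i$ and $D$. Considering the first $i$ with $|X_i|>Dc_i^\beta$, we get from (7) and Markov's inequality

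$$P(\Omega_s\setminus H)\le C_s\sum_{i>s}\exp(-Dc_i^{2\beta-1}/C).$$

This tends to 0 as $D\to\infty$, which proves the covering assertion.

Finally, (7) shows that for $n\ge s$,

$$I(H_i)\exp\Big\{\lambda\Phi_i+\lambda\sum_{l=n+1}^{i-1}\big(2a_1\|X_l\|^2-Cc_l\big)\Big\},\qquad i\ge n+1,$$

is a supermartingale with mean at most $C_s$. Apply Markov's inequality at $i=n+k+1$. □

The second lemma bounds a short time average by a local spatial average.

**LEMMA 2.** *Let $V:\mathbb R^d\to[0,1]$ be Borel and let $M\ge1$. Let $N\le n\le2N$ and $h=c_N$. Let $T$ be an integer with $4/r_*^2\le T\le N$ and $hT\le1/M$, and put $\ell=h\sqrt T$. If $|X_n|\le T^{-1/2}$, then*

$$E_n\frac1T\sum_{i=n+1}^{n+T}V(X_i)\le C\big(M^{-2}+M^2\bar V^{1/d}\big),$$

*where $\bar V$ is the average of $V$ over $B=B(X_n,M\ell)$. The constant does not depend on $V,M,N,n$ or $T$.*

PROOF. Condition on the past up to $X_n$. Throughout, $h/3\le c_i\le h$. Let $\tau$ be the smaller of $n+T$ and the first exit time from $B$. Points of $B$ have norm at most $2T^{-1/2}\le r_*$, so (5) and Doob's inequality give

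$$\sum_{n\le i<\tau}c_i|m(X_i)|\le C\ell,\qquad E_n\max_{n\le i\le\tau}|X_i-X_n|^2\le C\ell^2. \tag{8}$$

In particular, the process leaves $B$ by time $n+T$ with probability at most $CM^{-2}$.

For $n\le i<\tau$, put $U_i=E_iX_{i+1}=X_i-c_im(X_i)$. Define

$$W(u)=h^{-d}\int_{B\cap B(u,2Mh)}V(x)\,dx,\qquad w_i=\min\Big\{1,\inf_{B(U_i,\kappa h)}W\Big\}.$$

The conditional density of $X_{i+1}$ is at most $Ch^{-d}$, and $P_i(|e_i|\ge M)\le CM^{-2}$. Thus

$$E_i[V(X_{i+1});X_{i+1}\in B]\le C(M^{-2}+w_i).$$

It remains to show that $E_n\sum_{n\le i<\tau}w_i\le CM^2\bar V^{1/d}T$. We may assume $\bar V>0$.

Let $B(0,\rho)$ have volume $\int W$, so that $\rho\le CM^2\ell\bar V^{1/d}$. By Brenier's (1991) theorem, there is a convex function $\phi$ whose gradient maps the measure $W(u)\,du$ to Lebesgue measure on $B(0,\rho)$. Replacing $\phi$ by the supremum of those of its tangent planes whose slopes lie in this ball, we may take it to be $\rho$-Lipschitz on $\mathbb R^d$. We claim that

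$$E_i\phi(X_{i+1})-\phi(U_i)\ge h^2w_i/C. \tag{9}$$

Subtract from $\phi$ a supporting affine function at $U_i$, and call the result $\psi$. Then $\psi\ge0$, and the left side of (9) is $E_i\psi(X_{i+1})$. Let $s$ be the maximum of $\psi$ over $\{|u-U_i|\le2\kappa h\}$, attained at $z$. By convexity, $|\nabla\psi|\le s/(\kappa h)$ a.e. on $B(U_i,\kappa h)$. So $\nabla\phi$ maps this ball into a ball of radius $s/(\kappa h)$, and

$$h^dw_i/C\le\int_{B(U_i,\kappa h)}W\le C(s/h)^d .$$

As $w_i\le1$, it follows that $s\ge h^2w_i/C$. Again by convexity, $\psi\ge s$ on a closed half-space with $z$ on its boundary. By (6), $X_{i+1}$ falls in that half-space with conditional probability at least $\kappa$. This proves (9).

Summing (9) and using (8), we get

$$\frac{h^2}{C}E_n\sum_{n\le i<\tau}w_i\le\rho\,E_n\Big(|X_\tau-X_n|+\sum_{n\le i<\tau}c_i|m(X_i)|\Big)\le C\rho\ell\le CM^2\bar V^{1/d}h^2T.\qquad\square$$

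We shall apply Lemma 2 to the total variation distance

$$V_\theta(x)=\tfrac12\int|f(y|x)-f(y|\theta)|\,dy .$$

Call a ball *$\delta$-heavy* if the average of $V_\theta$ over it exceeds $\delta$. Let $2^{-j}\eta_j(\theta,\delta)$ be the supremum of the radii of the $\delta$-heavy balls contained in $B(\theta,2^{-j})$, or 0 if there are none.

**LEMMA 3.** *For almost every $\theta$, $\sum_{j\ge0}\eta_j(\theta,\delta)^{d+1}<\infty$ for all $\delta>0$.*

PROOF. By monotonicity in $\delta$, it is enough to fix a rational $\delta$. Take a sequence of densities $f_l$ that is dense in total variation. Let $S_l$ be the set of $x$ for which $f(\cdot|x)$ is at distance more than $\delta/4$ from $f_l$. Every $\theta$ lies outside some $S_l$, and then $V_\theta\le\delta/2+1_{S_l}$.

Let $D_{l,s}$ be the complement of the union of all balls of radius at most $1/s$ in which $S_l$ has relative measure greater than $\delta/2$. This set is closed. By Lebesgue's density theorem, almost every $\theta\notin S_l$ lies in $D_{l,s}$ for some integer $s$. Marcinkiewicz's theorem [Stein (1970), Chapter I, Section 2.3] states that for a closed set $D$,

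$$\int_{B(\theta,1)}\frac{\operatorname{dist}(x,D)}{|x-\theta|^{d+1}}\,dx<\infty\qquad\text{for almost every }\theta\in D. \tag{10}$$

Take $D=D_{l,s}$ and a point $\theta\notin S_l$ at which (10) holds. If $2^{-j}\le1/s$, every $\delta$-heavy ball in $B(\theta,2^{-j})$ misses $D$. Integrating over the concentric ball of half the radius shows that

$$\eta_j(\theta,\delta)^{d+1}\le C\,2^{j(d+1)}\int_{B(\theta,2^{-j})}\operatorname{dist}(x,D)\,dx .$$

The sum of the right side over $j$ is at most a constant times the integral in (10). □

PROOF OF THEOREM 1. Fix a $\theta$ satisfying C3 and the conclusion of Lemma 3. Translate as before, and write $V=V_\theta$. For each large power of two $N$, divide the integers in $(N,2N]$ into *blocks* of length $k$, where $k$ is the power of two in $[b_N,2b_N)$. We first show that the block averages of $V(X_i)$ tend to 0 a.s. on each event $H$ of Lemma 1.

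Given $\varepsilon>0$, choose $M$ so that the bound in Lemma 2 is at most $\varepsilon$ when $\bar V\le\delta=M^{-4d}$. Put $\eta_j=\eta_j(\theta,\delta)+2^{-j}$ and $h=c_N$. Let $j=j(N)$ be the least $j\ge0$ with $4^{-j}\eta_j<h$, and set

$$T=4^{j+1},\qquad R=T^{-1/2}=2^{-j-1}.$$

Since every $\eta_j$ is positive, $j(N)\to\infty$. By minimality,

$$hT\le16\,\eta_{j-1}\to0. \tag{11}$$

For large $N$, therefore, $T$ meets the requirements of Lemma 2. It also divides $k$, because $hk\ge c$. If $|x|\le R$, the ball $B(x,Mh\sqrt T)$ lies in $B(0,2^{-j})$ and has radius $Mh2^{j+1}>2^{-j}\eta_j$, so it is not $\delta$-heavy.

Divide a block into $k/T$ stretches of length $T$. In each stretch, apply Lemma 2 from the first time at which $|X_i|\le R$. Given the past, the average of $V(X_i)I(|X_i|\le R)$ over the stretch then has mean at most $\varepsilon+1/T\le2\varepsilon$. By Hoeffding's inequality, its average over the block exceeds $3\varepsilon$ with probability at most $\exp(-2\varepsilon^2k/T)$.

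If more than $\varepsilon k$ indices of the block have $|X_i|>R$, then the sum of $|X_i|^2$ over the block exceeds $\varepsilon k/T$. By (11), $hk=o(k/T)$. Lemma 1 therefore gives $\lambda>0$, depending on $H$ and $\varepsilon$, such that for large $N$

$$P\Big(H\cap\Big\{\frac1k\sum_{i\in\text{block}}V(X_i)>4\varepsilon\Big\}\Big)\le C_H\exp\Big(-\lambda\,\frac{hk}{hT}\Big). \tag{12}$$

If $\gamma<1$, then $hk\ge c\log N$, and the bound is eventually below $N^{-2}$ by (11). It is thus summable over all blocks.

If $\gamma=1$, there is one block for each $N$, and $hk=c$. The bound is at most a constant times $(hT)^{d+1}$. Among those $N$ with a given value of $j(N)$, the quantity $hT$ halves when $N$ doubles. By (11), the sum over $N$ is at most a constant times $\sum_j\eta_j^{d+1}$, which is finite by Lemma 3.

In both cases the Borel–Cantelli lemma gives the assertion about block averages.

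Now couple the responses maximally. Using independent randomization, put $Z_i=Y_i$ with probability $\min\{1,f(Y_i|\theta)/f(Y_i|X_i)\}$. Otherwise draw $Z_i$ from the density proportional to $(f(\cdot|\theta)-f(\cdot|X_i))^+$. Given everything before $Y_i$ is drawn, $Z_i$ has d.f. $F(\cdot|\theta)$ and differs from $Y_i$ with probability $V(X_i)$. So the $Z_i$ are i.i.d. By Hoeffding's inequality, the block averages of $I(Y_i\ne Z_i)-V(X_i)$ tend to 0 a.s. Apart from a fixed initial segment, any interval $(n-k,n]$ is covered by blocks of total length at most $k+4b_n$. This proves (3).

If $\liminf k_n/b_n>0$, Hoeffding's inequality shows that a.s. the empirical d.f. of $\{Z_i:i\in I_n\}$ converges to $F(\cdot|\theta)$ at all rational points. The limit is continuous, so the convergence is uniform. The remaining assertions follow from (3). □

We turn to model (4). There the $e_i$ are bounded martingale differences with conditional variance 1, and (1) gives

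$$X_{n+1}-\theta=-\sum_{i=1}^na_{ni}e_i,\qquad a_{ni}=c_i\prod_{l=i+1}^n(1-l^{-\gamma}). \tag{13}$$

The weights are nondecreasing in $i$ and sum to $c$. The last $\lfloor n^\gamma/2\rfloor$ of them are comparable to $a_{nn}=c_n$. Hence $s_n^2=E(X_n-\theta)^2$, $n\ge2$, is of exact order $c_n$ and does not depend on $\theta$ or $g$. Hoeffding's inequality gives $X_n\to\theta$ a.s. By the central limit theorem for martingale arrays, $(X_n-\theta)/s_n$ is asymptotically standard normal, uniformly in $\theta$ and $g$.

**LEMMA 4.** *For each $D\ge1$ there are $\pi>0$ and $T_0$, independent of $\theta$ and $g$, for which the following holds in model (4). Let $T\ge T_0$, $N\le n<n+T\le2N$, $h=c_N$ and $\ell=h\sqrt T$. Suppose that*

$$hT\le D,\qquad|X_n-\theta|\le D/\sqrt T,\qquad|z-X_n|\le D\ell .$$

*Then, with $P_n$-probability at least $\pi$,*

$$|X_{n+i}-X_n-(i/T)(z-X_n)|<\ell\qquad\text{for }0\le i\le T.$$

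PROOF. Put $U_i=(X_{n+i}-X_n)/\ell$, $a_i=c_{n+i}/h$, $u=\sqrt T(X_n-\theta)/c$ and $v=hT/c$. Then

$$U_{i+1}-U_i=-a_i(u+vU_i)/T-a_ie_{n+i}/\sqrt T .$$

If the lemma were false, there would be a sequence of instances with $T\to\infty$ in which the probability tends to 0. Along a subsequence, $u$, $v$ and $(z-X_n)/\ell$ converge, and $a_{\lfloor Tt\rfloor}$ converges uniformly to a continuous function $a(t)\in[1/2,1]$. By the martingale invariance principle and Gronwall's inequality, $U_{\lfloor Tt\rfloor}$ converges weakly to the solution of

$$dU=-a(t)(u+vU)\,dt+a(t)\,dW,\qquad U(0)=0,$$

where $W$ is a Brownian motion. By Girsanov's theorem, this law charges every uniform neighborhood of every linear path starting at 0. That contradicts the portmanteau theorem. □

PROOF OF THEOREM 2. We construct successive generations of short intervals in which the process can be trapped for a whole window. Generation $j$ has parameters $\omega=\omega_j$ and $N=N_j$, and we write

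$$h=c_N,\qquad T=\lceil\omega^2/h\rceil,\qquad\ell=h\sqrt T,\qquad L=2\max\{k_{2N},\lceil N^{\gamma/2}\rceil\}.$$

Starting from $N_0=1$, choose $0<\omega_j\le1/j$ and then $N_j\ge2N_{j-1}$ so that

$$j\omega_j\sum_{i\le2N_{j-1}}c_i^{-1}\le2^{-j},\qquad\frac{\omega^2}h\ge j,\qquad\frac LT\le\frac{b_N}{jN^\gamma}. \tag{14}$$

The last requirement can be met because $L/T\le cL/(\omega^2N^\gamma)$, and the hypotheses on $k_n$ give $\liminf_NL/b_N=0$.

Let $S_j$ be the set of points within $2\ell$ of the grid $\sqrt h\,\mathbb Z\cap[-j,j]$. Its measure is at most $Cj\omega_j$. Let $g(x)$ be the parity of the largest $j$ with $x\in S_j$, and put $g(x)=0$ if there is no largest one. The density of $X_{i+1}$ is at most $C/c_i$. By (14) and the Borel–Cantelli lemma, a.s. none of $X_2,\dots,X_{2N_{j-1}}$ lies in $S_j$ once $j$ is large. Consequently, a.s. for all large $j$,

$$N_j\le i\le2N_j\ \text{ and }\ X_i\in S_j\quad\Longrightarrow\quad g(X_i)\equiv j\pmod2. \tag{15}$$

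Fix $\theta$. Starting at $N$, cut from $[N,2N]$ as many consecutive intervals of length $\lfloor b_N\rfloor$ as possible, and call them *trials*. A trial *succeeds* if it contains $L$ consecutive indices with $X_i\in S_j$. Fix $A$, and consider a trial that starts at a time $n$ with $|X_n-\theta|\le A\sqrt h$. Below, $j$ is large, and $\pi\in(0,1)$ depends on $A$ but not on $j$.

First apply Lemma 4 with duration $T'=\lfloor N^\gamma/2\rfloor$ and target $X_n+h\sqrt{T'}+\sqrt h$. With probability at least $\pi$, the process crosses a grid point while staying within $C_A\sqrt h$ of $\theta$. Its steps meanwhile are at most $Ch<\ell$. So it comes within $\ell$ of a grid point $z$ with $|z-\theta|\le C_A\sqrt h$.

From the first such time, apply Lemma 4 another $\lceil L/T\rceil$ times, with duration $T$ and target $z$. This is allowed because $hT\le2$. Each application starts within $\ell$ of $z$, stays within $2\ell$, and ends within $\ell$. The total time used is at most $T'+L+T\le\lfloor b_N\rfloor$. The trial therefore succeeds with conditional probability at least $\pi^{2+L/T}$.

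If $\gamma=1$, each generation has one trial, and by (14) this bound is at least $\pi^3$. If $\gamma<1$, there are at least $N^{(1-\gamma)/2}$ trials, and the bound is at least $\pi^2N^{-\log(1/\pi)/j}$. In both cases the bounds for one generation sum to at least $\pi^3$.

List the trials of the large even generations in order. Let $\pi_r$ be the lower bound for the $r$th, and let $J_r$ indicate that it starts within $A\sqrt h$ of $\theta$. Then $\sum\pi_r=\infty$, and $P(J_r=0)\le C/A^2$. On the event $\{\sum\pi_rJ_r<\infty\}$,

$$\sum_{r\le s}\pi_r(1-J_r)\Big/\sum_{r\le s}\pi_r\to1\qquad\text{as }s\to\infty,$$

so by Fatou's lemma this event has probability at most $C/A^2$. Outside it, Lévy's conditional Borel–Cantelli lemma gives infinitely many successes. Letting $A\to\infty$, we see that a.s. infinitely many even generations contain a success. The same holds for odd generations.

It remains to pass from design points to responses. Fix a rational $t$, and consider all intervals in $[N_j,2N_j]$ with at least $N_j^{\gamma/2}$ indices. By Hoeffding's inequality, the averages of $I(e_i\le t)-G_{g(X_i)}(t)$ over these intervals tend to 0 uniformly, a.s., as $j\to\infty$.

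Take a successful run of $L$ indices in an even generation. Working backward from its last index, lay windows $I_n$ end to end until at least $L/2$ indices are covered. Each window has length at most $k_{2N}\le L/2$, so they all lie in the run. Let $t>\xi^0$. By (15), the preceding paragraph and $X_i\to\theta$, the proportion of covered indices with $Y_i\le\theta/c+t$ exceeds $p$ when $j$ is large. The same is then true for at least one of the windows, and for that window $\hat\xi_n\le\theta/c+t$. This proves the bound on the lower limit. The odd generations give the bound on the upper limit in the same way. □

Our last result shows that the densities in Theorem 1 cannot be dispensed with. It is related to the divergence of averages of translates by discrete measures [Bourgain (1988), Karagulyan (2011)]. The construction uses the tribes function of Ben-Or and Linial (1985).

**THEOREM 3.** *Let $G_0,G_1$ have finite support. There is a $g$ with the following property in model (4). For almost every $\theta$ there are two sequences of sample sizes along which, for every choice of $k_n\to\infty$, $\hat\xi_n$ converges in probability to $\theta/c+\xi^0$ and to $\theta/c+\xi^1$, respectively.*

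PROOF. By (13), the variables $X_i-\theta$, $2\le i\le n$, take values in a finite set $Q_n$ that does not depend on $\theta$ or $g$.

Group the indices $l=1,2,\dots$ into consecutive *tribes*, in stages $M=2,3,\dots$. Stage $M$ consists of $\lceil1/(M^2u_M)\rceil$ tribes of $M^2$ indices each, where $u_M=(1-1/M)^{M^2}\le e^{-M}$. Let $M_l$ be the stage of $l$. We choose increasing integers $\nu_l$ and $n_l$, starting from $M_0=\nu_0=1$ and $n_0=2$, and put

$$A_l=\{x:\text{the fractional part of }\nu_lx\text{ is at least }1/M_l\}.$$

There are two requirements.

(a) $\nu_l$ is a multiple of $M_{l-1}\nu_{l-1}$, and $\nu_lz$ is within $2^{-l}$ of an integer for every $z\in Q_{n_{l-1}}$.

(b) For $n_l/M_l\le i\le n_l$ and all $\theta$ and $g$,

$$P(X_i\notin A_l)\le2/M_l,\qquad P(|X_i-\theta|>2^{-l}/\nu_{l-1})\le1/M_l .$$

Dirichlet's theorem on simultaneous approximation provides arbitrarily large $\nu_l$ satisfying (a). For (b), choose $D$ so large that any normal variable with standard deviation at least $D$ has fractional part below $1/M_l$ with probability at most $3/(2M_l)$. Since $s_i^2$ is of order $i^{-\gamma}$, for large $\nu_l$ we can choose $n_l$ so that

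$$D\le\nu_ls_i\le CD\sqrt{M_l}\qquad\text{for }n_l/M_l\le i\le n_l .$$

As $\nu_l\to\infty$, so does $n_l$. The uniform central limit theorem and Chebyshev's inequality then give (b) once $\nu_l$ is large enough.

Say that a tribe is *complete at $x$* if $x\in A_l$ for all its indices $l$. Let $g(x)$ be the parity of the stage of the last tribe complete at $x$, and put $g(x)=0$ if there is no last one.

By (a), the sets $A_l$ are independent under Lebesgue measure on any unit interval. A tribe of stage $M$ is complete with probability $u_M$, and it fails at exactly one index with probability at least $Mu_M$. Over stage $M$, the first probabilities sum to at most $M^{-2}+e^{-M}$, and the second to at least $1/M$. By the Borel–Cantelli lemmas, almost every $\theta$ has the following properties.

(i) Only finitely many tribes are complete at $\theta$.

(ii) Infinitely many tribes of even stage, and infinitely many of odd stage, contain exactly one index $l$ with $\theta\notin A_l$.

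(iii) For all large $l$, $\nu_l\theta$ is at distance more than $2^{-l}$ from $\mathbb Z\cup(\mathbb Z+1/M_l)$.

Take a large index $l$ as in (ii), and let $n_l/M_l\le i\le n_l$. By (a) and (iii), $X_i$ and $\theta$ belong to the same sets $A_{l'}$ with $l'>l$. By (i), no later tribe is complete at $X_i$. By (b) and (iii), with probability at least $1-3/M_l$ the point $X_i$ lies in $A_l$ and also in the earlier sets of the same tribe. That tribe is then the last one complete at $X_i$. Hence

$$P\big(g(X_i)\equiv M_l\ (\mathrm{mod}\ 2)\big)\ge1-3/M_l .$$

At most a fraction $1/M_l$ of any window ending at $n_l$ lies below $n_l/M_l$. So, along the indices in (ii) of even stage, the proportion of the window with $g(X_i)=0$ tends to 1 in probability. Apply Chebyshev's inequality to the martingale differences $I(e_i\le t)-G_{g(X_i)}(t)$, and recall that $X_i\to\theta$. It follows that $\hat F_{n_l}(\theta/c+t)\to G_0(t)$ in probability at every continuity point $t$ of $G_0$. Therefore $\hat\xi_{n_l}\to\theta/c+\xi^0$ in probability. The odd stages give $\theta/c+\xi^1$. □

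## 3. Concluding remarks

1. The exceptional set in Theorem 1 is that of Lemma 3, so it depends only on $F$. When $\gamma<1$, the proof uses only that $\eta_j(\theta,\delta)\to0$. This holds whenever the average of $V_\theta$ over $B(\theta,r)$ tends to 0 with $r$, that is, at every Lebesgue point in total variation.

2. Since (3) is uniform in $k$, it also covers weighted estimators. Let $0\le w_{n1}\le\dots\le w_{nn}$ sum to 1, with $w_{nn}=O(1/b_n)$. Summation by parts in (3) gives $\sum_iw_{ni}I(Y_i\ne Z_i)\to0$. With Hoeffding's inequality for the $Z_i$, this shows that the weighted empirical d.f. is strongly consistent in the same sense.

3. Take $k$ in (12) to be the power of two in $[N^\gamma,2N^\gamma)$. The bound still tends to 0, so $\liminf k_n/n^\gamma>0$ suffices for consistency in probability in Theorem 1. For $\gamma<1$, the window $\lceil n^\gamma\rceil$ is therefore weakly but not strongly universally consistent. We do not know whether, under C1–C3, shorter windows are weakly universally consistent.

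4. Mukerjee's central limit theorem uses short windows to make the bias negligible when $F(y|x)$ is Lipschitz in $x$. Theorem 2 shows what this choice costs when that assumption fails: for any nondecreasing $k_n=o(n)$, the estimator can diverge almost surely at every root, even though the regression is linear, the variance is constant and the gain is optimal.
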